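# MINIMUM DWELL-TIME POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A machine has finitely many states, a connected digraph of permitted transitions, and a minimum dwell time in each state. We study the convex hull of its schedules in the state variables alone. For two states, this is the min-up/min-down polytope. We show that generalized alternating inequalities describe the hull for all horizons if and only if no "bottleneck" of the digraph contains two states with dwell time at least 2. The same condition characterizes the machines that have a local description of any kind, those that admit lossless online rounding, and those for which the single-scenario hulls suffice on every scenario tree. We then divide all transition digraphs into two classes. For a tame digraph, the facet coefficients are bounded independently of the horizon, and separation reduces to finding a negative cycle. For a wild digraph and any sufficiently large common dwell time, some facets need coefficients exponential in the horizon. As that dwell time grows, every rational cone $\{z\ge 0: Bz=0\}$ appears as a linear image of a normal cone.

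Keywords: mixed integer programming, facet, separation, dwell time, unit commitment, online rounding, universality

## Introduction

Background on polyhedra and network flows can be found in (Schrijver, 2003). A machine is to be scheduled over the periods $1,\dots,T$. Its states are the $n\ge2$ vertices of a loopless digraph $D=(V,A)$, which is connected when directions are ignored. Each state $v$ has a positive integer *dwell time* $L_v$. A *schedule* assigns a state to each period, subject to two rules:

- the machine may change from $v$ to $w$ only if $(v,w)\in A$;
- after entering $w$ in a period $t\ge2$, it stays in $w$ through period $\min\{T,t+L_w-1\}$.

The 0/1 variable $x_t(v)$ indicates that the state in period $t$ is $v$. We write $P_T=P_T(D,L)$ for the convex hull of the schedules. Such restrictions occur for combined-cycle power plants (Morales-España, Correa-Posada and Ramos, 2016) and in mixed-integer optimal control (Zeile, Robuschi and Sager, 2021).

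For a machine that switches between two states, Lee, Leung and Margot (2004) described $P_T$ by *alternating inequalities*. These have coefficients $0,\pm1$, involve boundedly many consecutive periods, and can be separated in linear time. Later work obtained compact formulations with switching variables (Rajan and Takriti, 2005; Queyranne and Wolsey, 2017), also on scenario trees (Jiang, Guan and Watson, 2016). Other work added ramping limits, with or without such variables (Pan and Guan, 2017; Tian, Pan and Li, 2026). Optimization over $P_T$ is always a shortest-path problem, but we know of no earlier result that says for which machines the theorem of Lee, Leung and Margot survives.

The answer depends on the following structure. A *split* is a partition $(I,Z,O)$ of $V$, with empty parts allowed, such that no arc goes from $I$ to $O$. It is a *bottleneck* if $|Z|\ge2$ and, ignoring directions,

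- the arcs with tail in $I$ form a connected graph on $I\cup Z$, and
- the arcs with head in $O$ form a connected graph on $Z\cup O$.

We say that the bottleneck *contains* the states of $Z$. Each of them has an arc from $I$ and an arc to $O$.

In Section 1, we generalize the alternating inequalities and determine exactly the pairs $(D,L)$ for which they suffice. In Section 2, we define *tame* digraphs and solve their separation problem for all dwell times. In Section 3, we prove a universality theorem for the remaining, *wild*, digraphs. It is in the spirit of (Itai, 1978), (Billera and Sarangarajan, 1996) and (De Loera and Onn, 2006). In Section 4, we make the classes explicit when every transition is reversible.

For a common dwell time $L\ge44(2n+1)$, the results combine into a trichotomy.

| Digraph | Periods spanned by a facet | Integer coefficients needed | Reversible examples |
|---|---|---|---|
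| no bottleneck | at most $L+1$ | $0,\pm1$ | trees, complete graphs |
| tame, with a bottleneck | unbounded | at most $2nL$ | the 4-cycle |
| wild | unbounded | exponential in $T$ | the 5-cycle, $K_5$ minus an edge |

*Notation and terminology:* Intervals consist of integers. We write $u(I)=\sum_{v\in I}u(v)$, and use $\mathbf e$, $\mathbf e^v$ and $\chi^I$ for the all-1, unit and incidence vectors. We put $y_\tau=x_\tau-x_{\tau-1}$ and $L_{\max}=\max_vL_v$. A state is *slow* if $L_v\ge2$ and *fast* otherwise. The *window* $(t,v)$ consists of the periods $J(t,v)=[\max\{2,t-L_v+1\},t]$. A linear form is *valid* if it is nonnegative on $P_T$. Since $x_t(V)=1$, the slack of every valid inequality can be written as such a form.

## 1 Inequality Description

For a split $\sigma=(I,Z,O)$ and $\tau\in[2,T]$, let

$$d^\sigma_\tau(x)=x_{\tau-1}(I)-x_\tau(I)-x_\tau(\{z\in Z: z\text{ is fast}\}).$$

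If $Z$ has no slow state, we have the *transition inequality*

$$d^\sigma_\tau(x)\le0. \tag{1}$$

Let $v$ be slow and $t\in[1,T]$. For each $\tau\in J(t,v)$, choose a split $\sigma_\tau=(I_\tau,Z_\tau,O_\tau)$ in which $v$ is the only slow state of $Z_\tau$. These choices give the *alternating inequality*

$$\sum_{\tau\in J(t,v)}d^{\sigma_\tau}_\tau(x)\le x_t(v). \tag{2}$$

With two states and $Z_\tau=\{v\}$, each term equals $0$ or $x_\tau(v)-x_{\tau-1}(v)$, and (2) telescopes to an inequality of Lee, Leung and Margot.

**Proposition 1** *The inequalities (1) and (2) are valid for $P_T$.*

**Proof:** On a schedule, $d^\sigma_\tau\le1$, and $d^\sigma_\tau>0$ only if a slow state of $Z$ is entered in period $\tau$. This proves (1). If $v$ is entered during $J(t,v)$, the machine stays there through period $t$. So this happens at most once, and only when $x_t(v)=1$. This proves (2). □

**Theorem 2** *If $D$ is strongly connected, then every alternating inequality with all $Z_\tau=\{v\}$ describes a facet of $P_T$.*

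**Proof:** All constant schedules are tight except the one at $v$. Consider schedules with a single switch, along an arc $(a,b)$ in period $\tau$. If $\tau$ precedes the window, put $I_\tau=\emptyset$ and $O_\tau=V\setminus\{v\}$. For $\tau\le t$, the schedule is tight when $a\in I_\tau$ or $b\in O_\tau$. For $\tau>t$, it is tight when $a\ne v$. By strong connectivity, these arcs form a connected spanning subgraph for every $\tau$.

Subtracting the constant schedule at $a$ leaves the vector that equals $\mathbf e^b-\mathbf e^a$ from period $\tau$ on. These vectors and the constant schedules span $\{x:x_1(V)=\dots=x_T(V)\}$. Hence the tight schedules span a hyperplane in the linear span of $P_T$. □

Our first main result uses two more notions. A *lossless online rounding* is a randomized procedure that turns any $x\in P_T$ into a schedule with expectation $x$, choosing the state of period $t$ before it reads $x_{t+1}$. The term is from (Buchbinder, Naor and Wajc, 2023). For two states, such a procedure is implicit in the proof of Lee, Leung and Margot.

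A *scenario tree* is a rooted tree whose root–leaf paths have $T$ nodes. A *policy* assigns a state to each node so that each such path carries a schedule.

**Theorem 3** *For every $D$ and $L$, the following are equivalent.*

*(i) No bottleneck contains two slow states.*

*(ii) For every $T$, the polytope $P_T$ is described by $x\ge0$, the equations $x_t(V)=1$, and the inequalities (1) and (2).*

*(iii) There is a $K$ such that every $P_T$ is described by inequalities that each involve at most $K$ consecutive periods.*

*(iv) For every $T$, there is a lossless online rounding.*

*(v) On every scenario tree, a point is in the convex hull of the policies whenever its restriction to each root–leaf path is in $P_T$.*

To see what can go wrong, take the undirected cycle $a,b,c,d$ with all dwell times 2. A trip from $a$ to $c$ spends two consecutive periods in $b$ or two in $d$. This gives the long valid inequality

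$$x_1(a)+x_T(c)\le1+x_2(b)+x_3(d)+x_4(b)+\cdots,$$

where the sum ends in period $T-1$.

The proof of Theorem 3 rests on three lemmas. For a flow $f\in\mathbb R^A_+$, let $\operatorname{in}f$ and $\operatorname{out}f$ be its vectors of inflows and outflows. Define the *load polyhedron*

$$U(y)=\{u\in\mathbb R^V: u\ge\operatorname{in}f\text{ for some }f\ge0\text{ with }\operatorname{in}f-\operatorname{out}f=y\}.$$

The first lemma restates the standard formulation with switching variables.

**Lemma 4** *A point $x$ is in $P_T$ if and only if $x_1(V)=1$ and there are $u_\tau\in U(y_\tau)$, for $\tau\in[2,T]$, with*

$$\sum_{\tau\in J(t,v)}u_\tau(v)\le x_t(v)\quad\text{for all }t\in[1,T],\ v\in V. \tag{3}$$

**Proof:** Build an acyclic network with nodes $v_t$. All nodes with $t=1$ are identified with the source, and all with $t>T$ with the sink. There are *waiting arcs* $v_t\to v_{t+1}$ for $t\in[1,T]$, and *switching arcs* $v_t\to w_{t+L_w}$ for $(v,w)\in A$ and $t\in[2,T]$. Its source–sink paths correspond to the schedules.

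Let these arcs carry $s_t(v)$ and $f_t(v,w)$. The linear map from paths to schedules is

$$x_t(v)=s_t(v)+\sum_{\tau\in J(t,v)}\operatorname{in}f_\tau(v).$$

Under this substitution, flow conservation becomes $\operatorname{in}f_t-\operatorname{out}f_t=y_t$, and $s\ge0$ becomes (3) with $u_\tau=\operatorname{in}f_\tau$. The flow value is $x_1(V)$, and a unit flow is a convex combination of paths. □

**Lemma 5** *(a) Let $y(V)=0$. Then $u\in U(y)$ if and only if*

$$u(Z)+y(I)\ge0\quad\text{for every split }(I,Z,O). \tag{4}$$

*It is enough to use the bottlenecks and the splits with $|Z|\le1$.*

*(b) For each bottleneck, there is a $y$ for which (4) describes a facet of $U(y)$.*

**Proof:** Let $H$ be the bipartite graph with two vertices $v^+,v^-$ for each state, and an edge $v^+w^-$ whenever $v=w$ or $(v,w)\in A$. It is connected. We have $u\in U(y)$ exactly when supplies $u(v)-y(v)$ at the $v^+$ can be shipped in $H$ to meet demands $u(v)$ at the $v^-$. Here the edge $v^+v^-$ carries $u(v)-\operatorname{in}f(v)$.

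By the supply–demand theorem (Gale, 1957), this is possible exactly when supplies and demands are nonnegative and the supply of each set is at most the demand of its neighbors. All of these conditions are instances of (4). Conversely, (4) is valid because flow leaving $I$ enters $Z$.

The pairs $(y,u)$ with $u\in U(y)$ thus form a cone of dimension $2n-1$, with one generator for each edge of $H$. The generator $v^+w^-$ is tight for (4) exactly when $v\in I$ or $w\in O$. These edges form a graph on $I^+\cup(I\cup Z)^-$ and a graph on $(Z\cup O)^+\cup O^-$. Their rank is $2n$ minus the total number of components. So, for $|Z|\ge2$, inequality (4) describes a facet of the cone exactly when the split is a bottleneck. This proves (a). For (b), take $(y,u)$ in the relative interior of that facet. □

A *certificate* consists of multipliers $\lambda_t(v)\ge0$ for the windows and potentials $\phi_\tau\in\mathbb R^V$, for $\tau\in[2,T]$, such that

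$$\phi_\tau(w)-\phi_\tau(v)\le\pi_\tau(w):=\sum_{t:\ \tau\in J(t,w)}\lambda_t(w)\quad\text{for all }(v,w)\in A. \tag{5}$$

We call $\pi_\tau$ the *price vector* of period $\tau$. The *form* of the certificate is

$$g(x)=\sum_t\langle\lambda_t,x_t\rangle-\sum_\tau\langle\phi_\tau,y_\tau\rangle .$$

In the variables of the network,

$$g(x)=\sum_{t,v}\lambda_t(v)s_t(v)+\sum_{\tau,(v,w)}\big(\pi_\tau(w)-\phi_\tau(w)+\phi_\tau(v)\big)f_\tau(v,w). \tag{6}$$

So $g$ is valid. Farkas' lemma, applied to the system $f\ge0$, $s\ge0$, $\operatorname{in}f_\tau-\operatorname{out}f_\tau=y_\tau$, shows that every valid form has a certificate.

A *pattern* is a set $\Lambda$ of windows, each of full length $L_v$, together with arc sets $G_2,\dots,G_T\subseteq A$. We require that if a window of $v$ in $\Lambda$ has first period $t'$ and last period $t$, then $G_{t'}$ has an arc entering $v$ and $G_t$ has an arc leaving $v$. A certificate *fits* the pattern if $\lambda$ vanishes outside $\Lambda$ and (5) holds with equality on every $G_\tau$.

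**Lemma 6** *For each pattern, there are a nonempty face $\Phi$ of $P_T$ and schedules $x^\omega$, $\omega\in\Lambda$, with the following properties. A certificate fits the pattern if and only if its form $g$ vanishes on $\Phi$. In that case, $g(x^\omega)=\lambda_\omega$ for all $\omega\in\Lambda$.*

**Proof:** Call a network arc *permitted* if it is a waiting arc $v_t\to v_{t+1}$ with $(t,v)\notin\Lambda$, or a switching arc of period $\tau$ that comes from $G_\tau$. By the definition of a pattern, every node other than the source and the sink has a permitted entering arc and a permitted leaving arc. Hence every arc lies on a source–sink path whose other arcs are all permitted.

Let $\Phi$ be the smallest face containing the schedules that use only permitted arcs. For $\omega=(t,v)$, let $x^\omega$ use $v_t\to v_{t+1}$ and otherwise only permitted arcs. By (6), $g$ vanishes on $\Phi$ exactly when every permitted arc has coefficient zero. Both claims follow. □

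**Proof:** (Theorem 3) Assume (i), and let $x$ satisfy the system in (ii). For fast $v$, put $u_\tau(v)=x_\tau(v)$. For slow $v$, let $u_\tau(v)$ be the maximum of $d_\tau^\sigma(x)$ over the splits in which $v$ is the only slow state of $Z$. Then $u_\tau$ satisfies (4) for all splits with at most one slow state in $Z$. By (i) and Lemma 5, $u_\tau\in U(y_\tau)$. Condition (3) is immediate for fast states and is an instance of (2) for slow ones. This proves (ii), which implies (iii).

The vector $u_\tau$ depends only on $x_{\tau-1}$ and $x_\tau$, so we may choose the corresponding $f_\tau$ as a function of these two vectors. Walk through the network, selecting each arc with probability proportional to its flow. The resulting schedule has expectation $x$, and the choice made at $v_t$ uses only $x_1,\dots,x_t$. This proves (iv). Running an online rounding along all paths of a tree, with the same random seed, gives a random policy. So (iv) implies (v).

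It remains to show that (v) and (iii) both fail when a bottleneck $(I,Z,O)$ contains two slow states $v,w$.

*Failure of (v).* By Lemma 5(b), there are $y$, $u$ and $\eta>0$ with $u(Z)+y(I)=0$ and $u\pm\eta(\mathbf e^v-\mathbf e^w)\in U(y)$. Put

$$x_2=u+\eta(\mathbf e^v+\mathbf e^w),\qquad x_1=x_2-y,$$

and scale all the data so that $x_2(V)=1$. The tree branches after period 2. On one branch, let $x_3=x_2+2\eta(\mathbf e^o-\mathbf e^v)$, where $(v,o)$ is an arc into $O$. This path is in $P_3$, as Lemma 4 shows with $u_2=u-\eta(\mathbf e^v-\mathbf e^w)$ and $u_3=2\eta\mathbf e^o$. Define the other branch with $v$ and $w$ exchanged.

Suppose that a random policy has these expectations. Since $v$ and $w$ are slow, it enters them in period 2 with probabilities at most $u(v)-\eta$ and $u(w)-\eta$. It enters any other $z\in Z$ with probability at most $u(z)$. So it enters $Z$ from $I$ with probability less than $-y(I)$, a contradiction.

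*Failure of (iii).* Let $h>K$. Choose $2=t_0<t_1<\dots<t_h$ so that $[t_{j-1},t_j]$ is a full window $\omega_j$, belonging to $v$ for odd $j$ and to $w$ for even $j$. Call $t_1,\dots,t_{h-1}$ the *joints*. For each other $z\in Z$, cover the joints by disjoint full windows of $z$, each starting at the first joint not yet covered. Let $\Lambda$ consist of all these windows, and take $T=t_h+L_{\max}$.

At a joint, let $G_\tau$ consist of the arcs with tail in $I$ or head in $O$. Let $G_2$ consist of one arc entering $v$. In all other periods, use the arcs with head in $O$. This is a pattern. One fitting certificate has $\lambda=1$ on $\Lambda$, $\phi_\tau=-\chi^I$ at the joints, $\phi_2=\mathbf e^v$, and $\phi_\tau=0$ otherwise. Call its form $g$.

Now consider any fitting certificate at a joint $\tau$. Its prices vanish outside $Z$. By the two connectivity conditions, $\phi_\tau$ is constant on $Z\cup O$, and $\phi_\tau-\pi_\tau$ is constant on $I\cup Z$. Hence $\pi_\tau(v)=\pi_\tau(w)$. Every fitting certificate therefore satisfies

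$$\lambda_{\omega_1}=\dots=\lambda_{\omega_h}. \tag{7}$$

Suppose that $P_T$ has a description as in (iii). Then $g$ is a nonnegative combination of slacks from that description, all vanishing on $\Phi$. Since $g(x^{\omega_1})=1$, one of them, say $g'$, is positive at $x^{\omega_1}$. Write $g'$ as a linear form in the periods of an interval $E$ with $|E|\le K$.

Any schedule on $E$ extends to $[1,T]$ by repeating its first and last states. So $g'$ has a certificate for the horizon $E$, which we extend by zeros. By Lemma 6, this certificate fits and has $\lambda_{\omega_1}>0$. By (7), $E$ contains $t_1,\dots,t_h$, contradicting $h>K$. □

## 2 Separation

In this section, running times count arithmetic operations, with $D$ fixed and the dwell times arbitrary.

The proof above separates (1) and (2) in $O(T)$ time. Check (1), compute the maxima $u_\tau(v)$, and evaluate (3) by prefix sums. The maximizing splits of a most violated window give a most violated alternating inequality.

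When these inequalities do not suffice, flow can be shifted between the states of a bottleneck. Call two states *rivals* if some bottleneck contains both. For $U(y)\ne\emptyset$, define

$$\mu_v(y)=\min_{u\in U(y)}u(v),\qquad r_{vw}(y)=\min_{u\in U(y)}\big(u(v)+u(w)\big)-\mu_v(y)-\mu_w(y).$$

Thus $r_{vw}(y)\ge0$ is the load that $v$ and $w$ must share beyond their individual minima. We say that $D$ is *tame* if

(T1) every bottleneck contains exactly two states;

(T2) every component of the graph of rivals is a single state or is complete bipartite;

(T3) $r_{vw}=r_{vw'}$, as functions of $y$, whenever $w$ and $w'$ are rivals of $v$.

Otherwise $D$ is *wild*. These conditions depend on $D$ alone. Since the functions in (T3) are piecewise linear, they can be checked by a finite computation.

**Theorem 7** *Let $D$ be tame, with arbitrary dwell times. Then $P_T$ is described by the equations $x_t(V)=1$ and the forms of the certificates in which $\lambda$ is 0/1 and $\phi$ is integral with $|\phi_\tau(v)|\le(n-1)L_{\max}$. The coefficients of these forms are at most $2nL_{\max}$ in absolute value. They can be separated in $O(T^2)$ time.*

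**Proof:** Let $x$ satisfy the equations. If some $U(y_\tau)$ is empty, then Lemma 5 gives a split with $Z=\emptyset$ and $y_\tau(I)<0$. The certificate with $\lambda=0$, $\phi_\tau=-\chi^I$ and all other potentials zero separates $x$.

Otherwise, put $\xi(v)=u(v)-\mu_v(y_\tau)$. By (T1) and Lemma 5, $U(y_\tau)$ is given by

$$\xi\ge0,\qquad \xi(v)+\xi(w)\ge r_{vw}(y_\tau)\quad\text{for all rivals }v,w. \tag{8}$$

Consider a component of the graph of rivals, with sides $X$ and $Y$. By (T3), its right-hand sides have a common value $r_\tau$. By (T2), its constraints hold exactly when some $\theta_\tau\in[0,r_\tau]$ satisfies $\xi\ge\theta_\tau$ on $X$ and $\xi\ge r_\tau-\theta_\tau$ on $Y$. Here $\theta_\tau$ is real.

Put $b_t(v)=x_t(v)-\sum_{\tau\in J(t,v)}\mu_v(y_\tau)$. By Lemma 4, $x\in P_T$ exactly when $b\ge0$ and the following system is feasible for each such component:

$$0\le\theta_\tau\le r_\tau,\qquad \sum_{\tau\in J(t,v)}\theta_\tau\le b_t(v)\ \ (v\in X),\qquad \sum_{\tau\in J(t,w)}(r_\tau-\theta_\tau)\le b_t(w)\ \ (w\in Y).$$

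In the prefix sums of $\theta$, these are $O(T)$ difference constraints on $T$ variables. In $O(T^2)$ time, the Bellman–Ford algorithm either solves them or finds a simple negative cycle.

If $x\notin P_T$, let $\lambda$ indicate a single window with $b_t(v)<0$, or the windows used by such a cycle. The sum of the corresponding inequalities (3) fails for every choice of the $u_\tau$. That is,

$$\sum_t\langle\lambda_t,x_t\rangle<\sum_\tau\min_{u\in U(y_\tau)}\langle\pi_\tau,u\rangle .$$

By duality, each minimum equals $\langle\phi_\tau,y_\tau\rangle$ for a solution $\phi_\tau$ of (5). We may take $\phi_\tau$ to vanish at one state and to satisfy (5) with equality on a spanning tree. The prices are integers between $0$ and $L_{\max}$, so $\phi_\tau$ is integral and obeys the stated bound. The form of this certificate separates $x$. □

## 3 Universality

Our second main result shows that Theorem 7 fails for every wild digraph, and that the facets then encode arbitrary linear systems.

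**Theorem 8** *Let $D$ be wild, and give all states the same dwell time $L$.*

*(a) Let $B$ be an integer matrix with $\ell$ columns. There is a $\beta$, bounded by a polynomial in $n$ and the encoding length of $B$, with the following property. Whenever $L\ge\beta$ and $T\ge\beta L$, the polytope $P_T$ has a face $\Phi$ and vertices $x^1,\dots,x^\ell$ such that*

$$\{(g(x^1),\dots,g(x^\ell)):\ g\text{ valid},\ g=0\text{ on }\Phi\}=\{z\ge0:Bz=0\}.$$

*Each extreme ray of this cone is attained by a form that describes a facet.*

*(b) There is an absolute constant $C$ with the following property. If $L\ge44(2n+1)$, $z$ is a vector of $\ell$ positive integers, and $T\ge CL\sum_j\log_2(2z_j)$, then some facet of $P_T$ has slacks at $\ell$ vertices that form a positive multiple of $z$.*

*(c) For each fixed $L\ge44(2n+1)$, there is a $c>0$ such that, for all large $T$, some facet of $P_T$ has a coefficient of absolute value at least $2^{cT}$ in every integral inequality that describes it.*

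We first extract two linear conditions on prices from the digraph. We then use them to compute with the multipliers of a certificate.

For $W\subseteq V$, let $U_W(y)$ be the projection of $U(y)$ onto $\mathbb R^W$. When nonempty, it has recession cone $\mathbb R^W_+$. It is described by the inequalities of Lemma 5 with $Z\subseteq W$, because the other coordinates can be made large. If such an inequality describes a facet of $U(y)$, it also describes one of $U_W(y)$.

A *test cone* for $W$ is the cone of inner normals of a nonempty bounded face of some $U_W(y)$. Note that a face is bounded exactly when its normal cone contains a positive vector.

**Lemma 9** *If $D$ is wild, then there are a set $W$ of states, each having a rival, and test cones $N,N'$ for $W$, of one of the following two kinds.*

*(A) There are $Q\subseteq W$ with $|Q|\ge2$, and $\epsilon=\pm1$, such that:*

- *$\mathbf e\in N$, and $\mathbf e+\epsilon\eta\chi^Q\in N'$ whenever $0\le\eta\le1$;*
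- *$N'\subseteq\operatorname{span}N+\mathbb R\chi^Q$;*
- *no nonzero vector of $\operatorname{span}N$ is supported in $Q$.*

*(B) $W=\{1,2,3\}$, $N=\{\pi\ge0:\pi_1=\kappa\}$ and $N'=\{\pi\ge0:\pi_1=\kappa'\}$, with $\kappa,\kappa'$ taken from one row of the table below. In this case we put $\epsilon=1$.*

| $\kappa$ | $\kappa'$ | $(\pi_2,\pi_3)$ giving $\kappa=R$, $\kappa'=R+\delta$ |
|---|---|---|
| $\pi_2$ | $\pi_3$ | $(R,\ R+\delta)$ |
| $\pi_2$ | $\pi_2+\pi_3$ | $(R,\ \delta)$ |
| $\pi_2$ | $\pi_3-\pi_2$ | $(R,\ 2R+\delta)$ |
| $\pi_2-\pi_3$ | $\pi_2+\pi_3$ | $(R+\delta/2,\ \delta/2)$ |

In case (B), subscripts on $\pi$ denote coordinates.

**Proof:** Suppose first that a bottleneck has $|Z|\ge3$, and put $W=Z$. By Lemma 5(b), some $U_W(y)$ has a bounded facet with normal cone $N=\operatorname{cone}\{\mathbf e\}$. A facet of this facet has normal cone $N'=\operatorname{cone}\{\mathbf e,\chi^{Z'}\}$, with $\emptyset\ne Z'\subsetneq W$. If $|Z'|\ge2$, take $Q=Z'$ and $\epsilon=1$. Otherwise, take $Q=W\setminus Z'$ and $\epsilon=-1$. Either choice gives (A).

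Now assume (T1). Let $W=\{1,2,3\}$, where 2 and 3 are rivals of 1. Every facet normal of $U_W(y)$ is a 0/1 vector with one or two ones. Up to the order of the coordinates, the normal cone of a bounded edge is therefore

$$\operatorname{cone}\{(1,1,0),(0,0,1)\}\quad\text{or}\quad\operatorname{cone}\{(1,1,0),(1,0,1)\}.$$

These are the parts of the orthant where $\pi_1=\pi_2$ and where $\pi_1=\pi_2+\pi_3$. If two of the six possible cones occur as $y$ varies, then renumbering gives a row of the table. So suppose that only one occurs for each such $W$.

For some $y$, each pair of rivals in $W$ gives a facet of $U_W(y)$. That facet has a one-dimensional recession cone, and hence a bounded edge. So the one cone that occurs contains the incidence vector of every pair of rivals in $W$. It must be $\operatorname{cone}\{(1,1,0),(1,0,1)\}$, and 2 and 3 are not rivals.

Every nonempty $U_W(y)$ now has at most one bounded edge. It is thus the sum of the orthant and a point, or of the orthant and a segment parallel to $(1,-1,-1)$. Consequently $r_{12}=r_{13}$.

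We have shown that (T3) holds and that the graph of rivals has no triangle. Since $D$ is wild, (T2) fails. A connected triangle-free graph that has an edge and is not complete bipartite contains an induced path on four vertices. Let $a,b,c,d$ be such a path, and let $W=\{a,b,c,d\}$.

By Lemma 5(b) and scaling, there is a $y$ with $r_{ab}(y)=1$. As in (8), $U_W(y)$ is a translate of

$$\{\xi\ge0:\ \xi(a)+\xi(b)\ge1,\ \ \xi(b)+\xi(c)\ge1,\ \ \xi(c)+\xi(d)\ge1\}.$$

Its normal cones at $(\frac13,\frac23,\frac23,\frac13)$ and at $\frac12\mathbf e$ are

$$N=\operatorname{cone}\{\chi^{\{a,b\}},\chi^{\{c,d\}}\},\qquad N'=N+\operatorname{cone}\{\chi^{\{b,c\}}\}.$$

They satisfy (A) with $Q=\{b,c\}$ and $\epsilon=1$. □

Fix $W,N,N',\epsilon$ as in Lemma 9. Number the states of $W$ as $1,\dots,p$, with $1\in Q$ in case (A).

A *board* has *phases* $k\in[0,h]$ and *positions* $i\in[0,b]$. It carries a set of *tokens* $(v,k,a)$, where $v\in W$, $k$ is a phase and $a$ is a position. This token *covers* the pairs $(k,i)$ with $i>a$ and the pairs $(k+1,i)$ with $i<a$. If $\epsilon=1$, it also covers $(k,a)$ and $(k+1,a)$.

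Some pairs $(k,i)$ are *tests*, each labeled $N$ or $N'$. Given weights on the tokens, the *price* of $v$ at a test is the total weight of the tokens of $v$ that cover it. A *solution* is a nonnegative weighting for which the price vector at each test lies in that test's cone.

**Lemma 10** *Let a board be given, and let $L\ge(2n+1)(b+5)$ and $T\ge2L(h+2)$. There is a pattern whose windows correspond to the tokens, such that the multipliers of the fitting certificates are exactly the solutions of the board.*

**Proof:** Consider a test cone and its face of $U_W(y)$. Take $\bar u$ in the relative interior of the face, and a flow $f$ that witnesses $\bar u\in U_W(y)$. The cone contains a positive vector, so $\operatorname{in}f=\bar u$ on $W$.

Extend a vector $\pi\in\mathbb R^W_+$ by zeros. It lies in the cone exactly when $f$ minimizes $\langle\pi,\operatorname{in}f\rangle$ among the flows with imbalance $y$. By complementary slackness, this holds exactly when (5) has a solution with equality on the support of $f$. So using that support as $G_\tau$ imposes precisely the test.

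In contrast, a set $G_\tau$ consisting of one arc $(v,w)$ imposes nothing on the prices, since we can take $\phi_\tau=\pi_\tau(w)\mathbf e^w$. Neither does $G_\tau=\emptyset$.

It remains to place the board in time. Put

$$q=2p+1,\qquad M=L+q(1-\epsilon)-p-2,\qquad \tau(k,i)=kM+q(i+2).$$

The test $(k,i)$ is placed in period $\tau(k,i)$. Let $a'=a''=a$ if $\epsilon=1$, and let $a'=a+1$, $a''=a-1$ otherwise. The token $(v,k,a)$ becomes the window of $v$ with periods

$$[\,\tau(k,a')-v,\ \ \tau(k+1,a'')+p+1-v\,].$$

This window has length $L$ and contains exactly the tests covered by the token.

We have $q(b+4)\le M\le2L$. So all these periods lie in $[2,T]$, and the tests and window ends attached to different phases are separated. Within phase $k$, measure time from $kM$, modulo $q$. Tests, first periods and last periods then have residues $0$, $-v$ and $p+1-v$. Hence all tests and window ends fall in distinct periods.

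Each $v\in W$ lies in a bottleneck, so it has an entering arc and a leaving arc. Use these as one-arc sets $G_\tau$ in the first and last periods of its windows. Leave the remaining $G_\tau$ empty. □

We now use a board as a tape with $m$ cells, each holding a nonnegative real number. The initial contents are arbitrary. A *program* is a sequence of instructions of two kinds.

- **Pool** a set of consecutive cells. Their contents are replaced by any nonnegative numbers with the same sum, and the other cells are unchanged. We may require a specified pooled cell to become zero.
- **Compare** two cells. Their contents must be equal, and the tape is unchanged.

A *run* is a sequence of tape contents that obeys the instructions.

**Lemma 11** *For every program there is a board with $b=4m+3$, and at most $m+2$ phases per instruction after phase 0, whose solutions project onto the runs of the program.*

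**Proof:** For each phase $k$ and cell $j$, use a *tape token* $(1,k,4j)$, with weight $z^k_j$. A required zero is imposed by omitting the token. For each $k$ and $v\in W$, use also a *background token* $(v,k,0)$. All tests will be at positive positions in phases $k\ge1$. So a background token covers all tests of its own phase and no others.

In phase $k$, the tape tokens contribute

$$S(i)=\sum_{4j<i}z^k_j+\sum_{4j>i}z^{k-1}_j$$

to the price of state 1 at an odd position $i$. If $z^k=z^{k-1}$ has total $S$, their contribution at position $4j$ is $S+\epsilon z^k_j$.

*Pooling cells $j_1,\dots,j_2$.* Use one phase, with the test $N$ at all odd positions in $[3,4m+1]$ except those between $4j_1$ and $4j_2$. Only the price of state 1 can vary among these tests. In both cases of Lemma 9, two vectors of $N$ that agree outside coordinate 1 are equal. So $S(i)$ must be constant on the tests, which is exactly the pooling condition.

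Conversely, if $S(i)$ is constant, the backgrounds can make the price vector $R\mathbf e$ in case (A), for large $R$. In case (B), give state 1 the price $R$ and use the table with $\delta=0$. When $j_1=j_2$, we call this a *copy phase*.

*Comparing cells $j_1,j_2$ in case (B).* Use a copy phase, and add the test $N'$ at $4j_1$ and $4j_2$. The prices of states 2 and 3 are constant in the phase, so the two cells must be equal. If both hold $\delta$, the table supplies background weights for any large $R$.

*Comparing cells $j_1,j_2$ in case (A).* Use $m+2$ phases, of which the first and last are copy phases. For each $v\in Q\setminus\{1\}$, put one *courier token* in each of the first $m+1$ phases. Their positions are $2,6,\dots,4m+2$, in this order if $\epsilon=-1$ and in reverse order if $\epsilon=1$. In the first and last phases, a courier covers either all tests or none, so it acts as part of the background.

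In each middle phase, the couriers pass one cell $j$. The courier tokens of the previous phase are at $4j+2\epsilon$, and the new ones are at $4j-2\epsilon$. Put the test $N$ at all odd positions in $[1,4m+3]$ except $4j\pm1$. If $j\in\{j_1,j_2\}$, also put $N'$ at $4j$.

Prices outside $Q$ are constant in the phase. By (A), all of its $N$-tests therefore have the same price vector $\bar\pi$. There is such a test before the first cell, after the last cell, and between any two cells. So the tape is unchanged.

The $N$-tests to the left of $4j$ are covered by the old courier tokens and not by the new ones, and the reverse holds to the right. So the courier of each state $v$ keeps the same weight $\rho_v$ throughout.

At position $4j$, the price vector differs from $\bar\pi$ by $\epsilon z_j$ in state 1, by $\epsilon\rho_v$ in each $v\in Q\setminus\{1\}$, and by zero elsewhere. By (A), a test $N'$ there forces this difference to be a multiple of $\chi^Q$. Hence $z_{j_1}=\rho_v=z_{j_2}$.

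Conversely, suppose that both cells hold $\delta$. Give every courier token the weight $\delta$, and choose the backgrounds so that every $N$-test has price $R\mathbf e$, with $R$ large. Each $N'$-test then has price $R\mathbf e+\epsilon\delta\chi^Q\in N'$. □

**Proof:** (Theorem 8) Let a *register* be a cell together with an adjacent spare cell. Pooling the two *resets* the register to an arbitrary value, bounded only by their total.

Reserve also three consecutive scratch cells. To assert $z_i+z_j=z_k$ for three registers, not necessarily distinct, proceed as follows:

1. Pool the three scratch cells.
2. Compare the first with register $i$ and the second with register $j$.
3. Pool the first two, requiring the second to become zero.
4. Compare the first with register $k$.

The spare and scratch cells may start with arbitrarily large contents. So every sequence of nonnegative register values that obeys the resets, comparisons and assertions occurs in a run. By Lemmas 11, 10 and 6, the runs are exactly the lists of values that the valid forms vanishing on a face $\Phi$ take at designated vertices.

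(a) Write each row of $Bz=0$ as an equality between two nonnegative integer combinations, and form these by repeated doubling and addition. A zero variable is supplied by $z_0+z_0=z_0$. This expresses the cone as a coordinate projection of a polynomial-size system of equations $z_i=z_j$ and $z_i+z_j=z_k$ in nonnegative variables. Use one register for each variable and assert all the equations. This proves the displayed identity.

On $P_T$, each valid form that vanishes on $\Phi$ is a nonnegative combination of facet-describing forms that vanish on $\Phi$. So each extreme ray of the image is attained by one of these.

(b) Use three registers, so that $m=9$ and $b+5=44$. The first register holds a value $\alpha$ and is never reset. Suppose that the second holds $\gamma$. Reset the third and assert that it equals $\gamma+\gamma$. Then reset the second and require it to equal the third, or the third plus $\alpha$.

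Starting from $\gamma=\alpha$ and following the binary digits of $z_j$, we produce $z_j\alpha$ in $O(\log(2z_j))$ instructions. Do this for each $j$ in turn. The cone of designated values is then the ray through $z$, and it is attained by a facet as in (a).

(c) Apply (b) to $z=(1,2^k)$, with $k$ proportional to $T/L$. Let $\langle a,x\rangle\le a_0$ be an integral inequality describing the resulting facet. Its slacks at the vertices are integers, so one of them is at least $2^k$. Each such slack is a difference of two sums of $T$ coefficients. Hence $\|a\|_\infty\ge2^k/(2T)$. □

## 4 Reversible transitions

Suppose that the reverse of every arc is an arc, and regard $D$ as an undirected graph. For $Z\subseteq V$, a component of $D-Z$ is *full* if every vertex of $Z$ has a neighbor in it. The set $Z$ is a *minimal separator* if there are at least two full components.

**Proposition 12** *Let $D$ be undirected and connected.*

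*(a) $D$ has no bottleneck if and only if each of its blocks is a complete graph.*

*(b) $D$ is tame if and only if its minimal separators have at most two vertices and those with two vertices are pairwise disjoint.*

**Proof:** A minimal separator $Z$ with $|Z|\ge2$ gives a bottleneck: take one full component as $I$ and all other components as $O$.

Conversely, let $(I,Z,O)$ be a bottleneck. We claim that the minimal separators contained in $Z$ form a connected hypergraph on $Z$. Write $\Gamma(X)$ for the set of neighbors of $X$ outside $X$. The sets $\Gamma(X)$, for the components $X$ of $D[I]$, form a connected hypergraph on $Z$.

Fix one such $X$. For each component $Y$ of $D-X-\Gamma(X)$, the set $\Gamma(Y)\subseteq\Gamma(X)$ is a minimal separator. Any two vertices of $\Gamma(X)$ are joined by a path in $Z\cup O$ in which every edge meets $O$. Between consecutive visits to $\Gamma(X)$, this path runs through a single such $Y$. The claim follows.

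Thus there is no bottleneck exactly when all minimal separators are single vertices. Two nonadjacent vertices of a block cannot be separated by one vertex. Conversely, two vertices of a minimal separator lie on a cycle through two full components, and this cycle has two nonadjacent vertices. This proves (a).

If the condition in (b) holds, then the claim shows that bottlenecks contain exactly two states and that the pairs of rivals are disjoint. So $D$ is tame.

If $D$ is tame, then (T1) bounds the size of the minimal separators. Suppose that $\{v,w\}$ and $\{v,w'\}$ are two of them. Choose $a$ and $b$ in different full components of $D-\{v,w\}$, with $b=w'$ if $w'$ lies in a full component. Let $y=\mathbf e^b-\mathbf e^a$.

Using only these two components, we can route from $a$ to $b$ through $v$ or through $w$. Hence $r_{vw}(y)=1$. The route through $w$ gives $v$ the load $0$ and gives $w'$ the load $\max\{0,y(w')\}$. Both are the least possible, so $r_{vw'}(y)=0$. This contradicts (T3). □

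Alternating inequalities therefore give the complete hull, for all dwell times, when a machine moves between adjacent operating levels, or more generally along a tree. (The transition inequalities (1) are added if there are fast states.) The same holds for every machine with at most three states, reversible or not, since a bottleneck needs four. It also holds for five states with all transitions allowed. Forbidding just one of those transitions creates a bottleneck with three states, and Theorem 8 applies.

Theorems 3 and 7 hold for arbitrary dwell times, whereas Theorem 8 uses a large common one. We have not determined the growth of the coefficients for wild digraphs with small or unequal dwell times. We also do not know whether tameness of a general digraph can be recognized in time polynomial in the number of states.
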